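\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\Oeq}{\Omega_{\mathrm{eq}}}
\newcommand{\Oode}{\Omega_{\mathrm{ode}}}
\newcommand{\Omc}{\Omega_{\mathrm{mc}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Multi-SIS Epidemics on Undirected Graphs -\\ A Cube-Root Law for the Worst-Case Prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ mutually exclusive viruses of the \textit{Susceptible-Infected-Susceptible} (SIS) type, each spreading on its own undirected graph with rates that do not depend on the node, and ask how much of the population they can keep infected. Let $R_k>1$ be the reproduction number of Virus $k$, and let $\ell=(\sum_k(R_k-1)^3)^{1/3}$. We prove that the odds of infection, that is, the infected fraction divided by the healthy fraction, are at most $\ell$ at every equilibrium of the mean-field model. For long-run time averages along any trajectory they are at most $2\ell$. For every choice of the $R_k$, some connected graphs attain $\ell/14$. The earlier bound, for equilibria of two viruses, is $\sum_k(R_k-1)$.

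We also treat the exact Markov chain, uniformly in the population size. Its worst-case odds, for time averages, lie between $\ell/14$ and $6\ell$ if the numbers $R_k-1$ agree within a factor of two, or the recovery rates do, or all $R_k\ge2$. Otherwise the upper bound loses at most a factor of order $(\log m)^{1/3}$. In particular, $m$ viruses with a common reproduction number $R$ have worst-case odds of order $m^{1/3}(R-1)$ in both models. For equilibria we find the exact constant as $m\to\infty$ with $R$ fixed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Strains of a pathogen, rival products and conflicting opinions often compete for the same individuals while travelling through different contact networks. A standard model gives each such \textit{virus} its own graph on a common set of nodes, and lets a node carry at most one virus at a time \cite{prakash,sahneh,pare}. The total burden on the population is measured by the \textit{prevalence} $\rho$, the fraction of nodes infected by some virus.

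For a single virus of the \textit{Susceptible-Infected-Susceptible} (SIS) type, this burden is controlled by the reproduction number $R=\tau\lambda(\mA)$. Here $\tau$ is the effective infection rate and $\lambda(\mA)$ is the spectral radius of the graph. The mean-field epidemic persists if and only if $R>1$ \cite{ly,vm09}. On an undirected graph its equilibrium then satisfies $\rho\le1-1/R$, with equality for regular graphs \cite{vm12,dhe}. Equivalently, the \textit{odds of infection} $\rho/(1-\rho)$ are at most $R-1$. The mean-field model also bounds the exact Markov chain from above, because infections at different nodes are non-negatively correlated \cite{donnelly,cator}.

For two viruses, monotone systems theory has produced convergence theorems and criteria for the existence of \textit{coexistence equilibria} (CE) \cite{dme,yal}, and index theory gives information on their number \cite{ay}. The closest work to ours is that of Doshi, Hu and Eun \cite{dhe}, who asked how large a CE can be. Their Proposition 2 states that
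\begin{equation}\label{eq:old}
\frac{\rho}{1-\rho}<(R_1-1)+(R_2-1).
\end{equation}
This bound compares each virus with the equilibrium it would reach alone. The same comparison gives $\sum_k(R_k-1)$ for $m$ viruses. It allows the odds to grow linearly with the number of competitors, whereas in a well-mixed population they equal $\max_k(R_k-1)$ and do not grow at all.

Going beyond \eqref{eq:old} raises two further difficulties. With three viruses the mean-field system is no longer monotone \cite{gracy}, so a bound on equilibria need not describe its trajectories. For the exact chain, the single-virus correlation inequality is not available. Bounding each virus separately gives at best $\rho\le\sum_k(1-1/R_k)$, which is empty already for two viruses with $R_k=2$. Precise results on stochastic competition have been obtained on particular graphs, such as the complete graph \cite{ll} and, for a hierarchical variant, scale-free random graphs \cite{fv}.

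In this paper we show that the quantity governing the worst case over undirected graphs is
\[
\ell=\Big(\sum_{k=1}^m(R_k-1)^3\Big)^{1/3}.
\]
As in \cite{dhe}, infection and recovery rates depend on the virus but not on the node. The odds are at most $\ell$ at every mean-field equilibrium, and at most $2\ell$ for long-run time averages of any mean-field trajectory. For the exact chain we prove the bound $6\ell$ on time averages, uniformly in the number of nodes, provided the numbers $R_k-1$ agree within a factor of two, or the recovery rates do, or all $R_k\ge2$. With none of these conditions we lose a factor of order $(\log m)^{1/3}$, which we have not been able to remove. Conversely, for all parameters we construct graphs on which both models attain $\ell/14$. Thus the odds produced by $m$ equally strong viruses can grow like $m^{1/3}$, and no faster.

The main new tool is an inequality that holds for every subset of the viruses at every node. It needs neither monotonicity nor a correlation inequality. The idea of deriving one inequality per subset from quadratic test functions is borrowed from the achievable region method for multiclass queues \cite{bpt}.

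Section \ref{sec:model} describes the two models. Section \ref{sec:results} states the results, whose proofs are in the Appendix. Section \ref{sec:num} evaluates the bounds, and Section \ref{sec:concl} concludes.

\section{Multi-SIS Epidemic Model - A Primer}\label{sec:model}

\subsection{Basic Notations}
There are $N$ nodes, indexed by $i,j$, and $m$ viruses, indexed by $k,l$. Products, functions and inequalities of vectors in $\mathbb{R}^N$ are taken entrywise. For $v\in\mathbb{R}^N$ we put $\av{v}=N^{-1}\sum_iv_i$ and $\|v\|=\av{v^2}^{1/2}$, so the all-one vector has $\|\ones\|=1$. The operator norm of a symmetric matrix $\mA$ equals its spectral radius $\lambda(\mA)$. For $\vr\in\mathbb{R}^m$, the norm $\|\vr\|_p=(\sum_k|r_k|^p)^{1/p}$ is not normalized, and $\vr_J$ is the restriction of $\vr$ to a set $J$ of viruses.

\subsection{The Multi-SIS Model}
Virus $k$ spreads on an undirected graph without loops, with adjacency matrix $\mA_k$. It has infection rate $\beta_k>0$, recovery rate $\delta_k>0$, and effective infection rate $\tau_k=\beta_k/\delta_k$. We write $\mM_k=\tau_k\mA_k$. Our upper bounds also allow symmetric non-negative edge weights and do not require connectivity.

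In the \textit{Markov chain}, $X^k_i\in\{0,1\}$ indicates that node $i$ carries Virus $k$. Set
\[
S=\ones-\sum_kX^k,\qquad H^k=\mM_kX^k .
\]
A susceptible node $i$, one with $S_i=1$, acquires Virus $k$ at rate $\delta_kH^k_i$. A node carrying Virus $k$ becomes susceptible at rate $\delta_k$.

In the \textit{mean-field model}, the vectors $X^k\ge0$ are real valued, with $S\ge0$, and solve the ordinary differential equations (ODEs)
\begin{equation}\label{eq:ode}
\dot X^k=\delta_k(SH^k-X^k),\qquad k=1,\dots,m.
\end{equation}
For $m=2$ this is the bi-SIS model of \cite{dhe}. A CE is an equilibrium at which every $X^k_i$ is positive.

For either model and a function $F$ of the state, let
\[
\ov F=\frac1T\int_0^T\E[F(t)]\,dt,
\]
where the expectation plays no role for the ODE. The prevalence and the odds over $[0,T]$ are
\[
\rho(T)=1-\av{\ov S},\qquad \omega(T)=\frac{\rho(T)}{1-\rho(T)}.
\]
At an equilibrium they do not depend on $T$.

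\subsection{Worst-Case Odds}
Fix $m$, the recovery rates, and numbers $R_1,\dots,R_m>1$. Put
\[
r_k=R_k-1,\qquad \ell=\|\vr\|_3 .
\]
A choice of $N$, graphs and infection rates is \textit{admissible} if $\tau_k\lambda(\mA_k)\le R_k$ for all $k$. Let $\Oeq$ be the supremum of the odds over all equilibria of admissible systems \eqref{eq:ode}. Define $\Oode$ for the ODE, and $\Omc$ for the Markov chain, as
\[
\limsup_{T\to\infty}\ \sup\ \omega(T),
\]
where the supremum runs over all admissible systems and initial states.

The order of these operations matters. On a fixed finite graph the chain eventually becomes virus-free. Since the supremum over $N$ is taken first, a bound on $\Omc$ applies, up to an arbitrarily small error, to every time window longer than a constant that does not depend on the graphs or their size. It therefore covers the metastable endemic phase.

\section{Quantitative Analysis of the Multi-SIS Model}\label{sec:results}

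We begin with equilibria.

\begin{theorem}\label{thm:eq}
Every equilibrium of an admissible system \eqref{eq:ode} satisfies
\begin{equation}\label{eq:eqbound}
\rho\le1-\frac{1}{1+\big(\sum_k(R_k-1)^3\big)^{1/3}} .
\end{equation}
That is, $\Oeq\le\ell$.
\end{theorem}

For $m=1$ this is the sharp bound $\rho\le1-1/R$, so the constant in front of $\ell$ cannot be lowered in general. For $m=2$ it is strictly stronger than \eqref{eq:old}. It holds for stable and unstable equilibria alike.

The proof uses the equilibrium relation $H^k=X^k/S$. This relation fails for time averages and for expectations, because the susceptibility of a node is correlated with the state of its neighbors. The next lemma replaces it. Define the vectors
\begin{equation}\label{eq:defs}
s=\ov S,\quad f^k=\ov{SH^k},\quad
b^k=\sum_{l=1}^m\frac{\delta_l}{\delta_k+\delta_l}\,\ov{SH^kH^l},
\end{equation}
and let $\varepsilon=1/(T\min_k\delta_k)$.

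\begin{lemma}\label{lem:block}
In both models, for every initial state, every virus $k$ and every set $J$ of viruses,
\begin{align}
|f^k-\ov{X^k}|&\le\varepsilon\ones,\label{eq:L1}\\
f^k+b^k&\le\mM_k(f^k+2\varepsilon\ones),\label{eq:L2}\\
\Big(\sum_{k\in J}f^k\Big)^2&\le2s\sum_{k\in J}b^k.\label{eq:L3}
\end{align}
\end{lemma}

Thus $f^k_i$ is essentially the probability that node $i$ carries Virus $k$. Up to the same small error, $b^k_i$ is a lower bound on the part of the infection pressure $H^k_i$ that is wasted because the node is already infected. One virus may avoid being blocked by another. Inequality \eqref{eq:L3} says that two viruses attacking a node at the same time cannot both do so, whatever their recovery rates.

Call a set $J$ of viruses \textit{balanced} if at least one of the following holds:
\begin{itemize}
\item[(B1)] $r_k\le2r_l$ for all $k,l\in J$;
\item[(B2)] $\delta_k\le2\delta_l$ for all $k,l\in J$;
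\item[(B3)] $R_k\ge2$ for all $k\in J$.
\end{itemize}

\begin{theorem}\label{thm:dyn}
(a) For all parameters, $\Oode\le2\ell$.

(b) For every partition of the viruses into balanced sets $J$,
\begin{equation}\label{eq:mc}
\Omc\le6\Big(\sum_J\|\vr_J\|_3^{3/2}\Big)^{2/3}.
\end{equation}
In particular, $\Omc\le6\ell$ if the set of all viruses is balanced.
\end{theorem}

Part (a) does not assume that trajectories converge. Part (b) makes no assumption on degrees, so it includes sparse graphs, where the ODE need not approximate the chain. The next result shows that $\ell$ is attained, up to an absolute constant, for every choice of parameters.

\begin{theorem}\label{thm:low}
Fix $m$, the $R_k>1$ and the $\delta_k>0$. There are $T_0,\kappa>0$ such that, for all large $N$, there exist connected simple graphs on $N$ nodes and infection rates with $\tau_k\lambda(\mA_k)=R_k$ for which:
\begin{itemize}
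\item[(a)] the ODE \eqref{eq:ode} has a CE with odds at least $\ell/14$;
\item[(b)] from a suitable initial state, the Markov chain has $\omega(T)\ge\ell/14$ for all $T\in[T_0,e^{\kappa N}]$.
\end{itemize}
Hence $\Oeq$, $\Oode$ and $\Omc$ are all at least $\ell/14$.
\end{theorem}

In these graphs each virus has a private \textit{reservoir}, from which it attacks a population shared by all viruses. This picture also gives an informal reason for the exponent $3$. Take $R_k=2$ and suppose that the healthy fraction $\sigma$ is small. A virus can only sustain itself at nodes that are often healthy, so each reservoir has relative size about $\sigma/m$. The spectral constraint limits the pressure that it exports to about $\sqrt{\sigma/m}$. The total pressure $\sqrt{m\sigma}$ must be about $1/\sigma$, which gives $\sigma\approx m^{-1/3}$.

\begin{corollary}\label{cor}
Let $\Omega$ be any of $\Oeq$, $\Oode$, $\Omc$, and let the recovery rates be arbitrary.

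(a) If $R_k=R$ for all $k$, then
\[
\tfrac1{14}\,m^{1/3}(R-1)\le\Omega\le6\,m^{1/3}(R-1).
\]

(b) In general, $\ell/14\le\Omega\le8(1+\log_2m)^{1/3}\ell$.

(c) A bound $\Omega\le C_p\|\vr\|_p$, with $C_p$ depending only on $p$, holds for every $1\le p<3$ and for no $p>3$.
\end{corollary}

By part (a), for any fixed $R>1$, sufficiently many viruses can together infect almost everyone, although none of them could exceed prevalence $1-1/R$ alone. When $R$ is close to $1$, the number of viruses needed to infect half of the population is of order $(R-1)^{-3}$. The additive bound only shows that $(R-1)^{-1}$ are needed. For a planner who knows only the reproduction numbers, the results identify $\sum_k(R_k-1)^3$ as the quantity to reduce.

The restriction to undirected graphs is necessary. In a directed graph, a clique can feed a much larger set, which in turn feeds all remaining nodes. This leaves the spectral radius unchanged, while a single virus infects almost every node.

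Finally, for many equally strong viruses, the reservoir construction is asymptotically optimal among all equilibria.

\begin{proposition}\label{prop}
Let $R_k=R>1$ for all $k$, and put
\[
\Gamma=\max_{1\le a\le R}\frac{(a-1)^2(R-a)}{a}.
\]
As $m\to\infty$ with $R$ fixed, $\Oeq\sim\frac13(4R\Gamma m)^{1/3}$.
\end{proposition}

\section{Numerical Results}\label{sec:num}

Table \ref{tab} lists the upper bounds on prevalence for $m$ viruses with $R_k=1.1$. The entries are evaluations of the formulas, not simulations. A single such virus has prevalence at most $0.091$. With one hundred of them, the additive bound allows an equilibrium prevalence above $0.9$, while Theorem \ref{thm:eq} keeps it below one third.

\begin{table}[h]
\renewcommand{\arraystretch}{1.2}
\caption{Upper bounds on prevalence for $R_k=1.1$}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$m$ & 2 & 10 & 100 & 1000\\ \hline
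Equilibria, additive bound & 0.167 & 0.500 & 0.909 & 0.990\\
Equilibria, Theorem \ref{thm:eq} & 0.112 & 0.177 & 0.317 & 0.500\\
Trajectories, Theorem \ref{thm:dyn}(a) & 0.201 & 0.301 & 0.481 & 0.667\\
Markov chain, Theorem \ref{thm:dyn}(b) & 0.431 & 0.564 & 0.736 & 0.857\\ \hline
\end{tabular}
\end{table}

The maximum in Proposition \ref{prop} is attained at $a=(R+\sqrt{R^2+8R})/4$. The resulting limit of $\Oeq/\ell$ is about $0.299$ at $R=2$. It tends to $(4/27)^{2/3}\approx0.280$ as $R\downarrow1$, and to $1/3$ as $R\to\infty$.

\section{Conclusion}\label{sec:concl}

We have determined, up to absolute constants, the largest odds of infection that any number of competing SIS viruses can sustain on undirected graphs in the mean-field model. The same answer holds for the exact Markov chain under any one of (B1)--(B3), and within a factor of order $(\log m)^{1/3}$ in general. It remains open whether this factor is needed, and whether oscillations or randomness can beat the constant in Proposition \ref{prop}.

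\appendices
\section{Proofs of Results}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
At an equilibrium $X^k=SH^k$. Summing over $k$ gives $S(1+\sum_kH^k)=1$, so $S$ is positive. Let $u=1/S-1$ and $z=\sum_kX^k=u/(1+u)$. Then $H^k=(1+u)X^k$, and $\|H^k\|\le R_k\|X^k\|$ becomes
\begin{equation}\label{eq:D}
\av{(X^k)^2D_k}\le0,
\end{equation}
where $D_k=(1+u)^2-R_k^2=(u-r_k)(u+r_k+2)$. We claim that at every node
\begin{equation}\label{eq:point}
\frac{u-\ell}{1+u}\le\frac\ell2\sum_k\frac{(X^k)^2D_k}{r_k^3}.
\end{equation}

Suppose first that $u>\ell$. Since $r_k\le\ell$, we have $D_k\ge(u-\ell)(u+\ell+2)$. Cauchy--Schwarz gives $\sum_k(X^k)^2/r_k^3\ge z^2/\ell^3$. The right-hand side of \eqref{eq:point} is therefore at least
\[
\frac{u-\ell}{1+u}\cdot\frac{u^2(u+\ell+2)}{2\ell^2(1+u)},
\]
and the second factor is at least one.

Suppose next that $u\le\ell$. The case $u=0$ is trivial, so let $u>0$. Only terms with $r_k>u$ are negative. For these,
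\begin{gather*}
\ell(r_k-u)\le r_k(\ell-u),\\
u^2(u+r_k+2)\le2r_k^2(1+u).
\end{gather*}
Multiplying the two inequalities gives
\[
\frac{\ell z^2D_k}{2r_k^3}\ge\frac{u-\ell}{1+u}.
\]
Since $\sum_k(X^k/z)^2\le1$, this proves \eqref{eq:point}.

The left-hand side of \eqref{eq:point} equals $z-\ell S$. Averaging over the nodes and using \eqref{eq:D} gives $\rho\le\ell(1-\rho)$.
\end{proof}

In the remaining proofs, $\cL$ denotes the generator of the Markov chain, or differentiation along \eqref{eq:ode}. In both cases
\begin{equation}\label{eq:gen}
\cL X^k=\delta_k(SH^k-X^k),\quad
\ov{\cL F}=\frac{\E F(T)-\E F(0)}{T}.
\end{equation}
Every entry of $s$ is positive, because infected nodes recover at a positive rate.

\begin{proof}[Proof of Lemma \ref{lem:block}]
Taking $F=X_i^k$ in \eqref{eq:gen} gives \eqref{eq:L1}.

The function $H^k_i$ depends only on nodes other than $i$, and the chain changes one node at a time. Hence the product rule for $\cL$ applies to $X^l_iH^k_i$ in both models. Since $\cL H^k\ge-\delta_kH^k$, we get
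\[
\cL(X^lH^k)\ge\delta_lSH^lH^k-(\delta_k+\delta_l)X^lH^k .
\]
Averaging over time yields
\[
\frac{\delta_l}{\delta_k+\delta_l}\ov{SH^kH^l}
\le\ov{X^lH^k}+\frac\varepsilon2\,\E[X^l(T)H^k(T)].
\]
Sum over $l$, and use $\sum_lX^l=\ones-S$ and $H^k\le\mM_k\ones$. This gives
\[
b^k\le\mM_k\ov{X^k}-f^k+\tfrac\varepsilon2\mM_k\ones,
\]
and \eqref{eq:L2} follows from \eqref{eq:L1}.

Finally, let $H^J=\sum_{k\in J}H^k$. In $\sum_{k\in J}b^k$, discard the terms with $l\notin J$. The coefficients of the pairs $(k,l)$ and $(l,k)$ add up to one, so
\[
\sum_{k\in J}b^k\ge\tfrac12\,\ov{S(H^J)^2}.
\]
By Cauchy--Schwarz, $(\ov{SH^J})^2\le s\,\ov{S(H^J)^2}$. This proves \eqref{eq:L3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dyn}]
Here $o(1)$ denotes a quantity that tends to zero as $T\to\infty$, uniformly over admissible systems and initial states. Write $\rho=\rho(T)$ and
\[
\sigma=\av s=1-\rho,\quad q_k=\|f^k\|^2,\quad w_k=\frac{R_kq_k}{r_k^2}.
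\]
By \eqref{eq:L1}, $\|f^k\|\le1+\varepsilon$. By \eqref{eq:L2}, $\|f^k+b^k\|\le R_k(\|f^k\|+2\varepsilon)$. Squaring this and using $R_k^2-1\le2R_kr_k$ gives
\begin{equation}\label{eq:norm}
\av{(b^k)^2+2f^kb^k}\le2r_k^3w_k+o(1).
\end{equation}
Applying Cauchy--Schwarz to $\av{f^k(f^k+b^k)}$ instead gives
\begin{equation}\label{eq:ray}
\av{f^kb^k}\le r_kq_k+o(1).
\end{equation}
Step 1 bounds the prevalence in terms of the $w_k$. Steps 2 and 3 bound sums of the $w_k$ by the healthy fraction.

\smallskip\noindent\textit{Step 1: in both models,}
\begin{equation}\label{eq:step1}
\rho^{3/2}\le\sqrt8\,\sigma\sum_k\sqrt{r_k^3w_k}+o(1).
\end{equation}

Let $\psi(t)=\sqrt{t^2+2t}$, which is concave and increasing, and let $\Psi(v)=\int_0^v\psi(t)\,dt$. Put $F=\sum_kf^k$. We first show that at every node
\begin{equation}\label{eq:major}
s\Psi(F/s)\le\sum_k\sqrt{(b^k)^2+2f^kb^k}.
\end{equation}
This is a standard majorization argument. Omit the viruses with $f^k=0$ at this node. Number the others so that $\gamma_k=b^k/f^k$ is non-decreasing; these ratios are positive by \eqref{eq:L3}. Let $F_k=f^1+\dots+f^k$ and $F_0=0$. By concavity,
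\[
\psi(t/s)\le\psi(\gamma_k)+\psi'(\gamma_k)(t/s-\gamma_k).
\]
Integrate over $t\in[F_{k-1},F_k]$ and sum over $k$:
\begin{align*}
s\Psi(F/s)\le{}&\sum_kf^k\psi(\gamma_k)\\
&+\sum_k\psi'(\gamma_k)\Big[\frac{F_k^2-F_{k-1}^2}{2s}-b^k\Big].
\end{align*}
The partial sums of the brackets are non-positive by \eqref{eq:L3}. The weights $\psi'(\gamma_k)$ are positive and non-increasing. Summation by parts shows that the last sum is non-positive, which proves \eqref{eq:major}.

Let $\phi=\av F$, so that $\phi=\rho+o(1)$ by \eqref{eq:L1}. Since $\Psi$ is convex, Jensen's inequality with weights proportional to $s$ gives $\av{s\Psi(F/s)}\ge\sigma\Psi(\phi/\sigma)$. The triangle inequality for the integral of the vector $(t,\sqrt{2t})$ gives
\[
\Psi(v)^2\ge\frac{v^4}4+\frac{8v^3}9\ge\frac{v^3(1+v)}4 .
\]
Averaging \eqref{eq:major} over the nodes, and applying Cauchy--Schwarz and \eqref{eq:norm} on the right, we obtain
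\[
\frac{\phi^{3/2}(\phi+\sigma)^{1/2}}{2\sigma}\le\sum_k\sqrt{2r_k^3w_k}+o(1).
\]
Since $\phi+\sigma=1+o(1)$, multiplying by $2\sigma$ gives \eqref{eq:step1}.

\smallskip\noindent\textit{Step 2: for the ODE,}
\begin{equation}\label{eq:step2}
\sum_kw_k\le\sigma+o(1).
\end{equation}

Fix $k$ and drop it from the notation. Let $Q=\av{\ov{X^2}}$, so that $q\le Q+o(1)$. Because $\mM$ is symmetric,
\begin{align*}
\cL\av{X^2}&=2\delta\av{SXH-X^2},\\
\cL\av{XH}&=2\delta\av{SH^2-XH}.
\end{align*}
Both $\av{X^2}$ and $\av{XH}$ lie in $[0,R]$, and $\av{XH}\le R\av{X^2}$. Time averaging therefore gives
\[
Q=\av{\ov{SXH}}+o(1),\qquad \av{\ov{SH^2}}\le RQ+o(1).
\]
Since $2XH\le RX^2+H^2/R$, it follows that
\begin{equation}\label{eq:home}
\av{\ov{X^2(S-1/R)}}\ge-o(1).
\end{equation}
The function $\chi(S)=S/(1-S)^2$ is convex and increasing on $[0,1)$, with $\chi(1/R)=R/r^2$. Its tangent line at $1/R$, together with \eqref{eq:home}, gives
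\[
w\le\frac{R}{r^2}Q+o(1)\le\av{\ov{X^2\chi(S)}}+o(1),
\]
where $X^2\chi(S)$ is read as zero when $S=1$. Summing over $k$ and using $\sum_k(X^k)^2\le(1-S)^2$ proves \eqref{eq:step2}.

By \eqref{eq:step1}, \eqref{eq:step2} and Cauchy--Schwarz, $\rho^{3/2}\le(2\ell\sigma)^{3/2}+o(1)$. This is part (a).

\smallskip\noindent\textit{Step 3: in both models, for every balanced set $J$,}
\begin{equation}\label{eq:step3}
\sum_{k\in J}w_k\le27\sigma+o(1).
\end{equation}

We use $w_k=q_k/r_k+q_k/r_k^2$. Inequality \eqref{eq:L3} for the set $\{k\}$ gives
\[
(f^k)^2\le f^k\sqrt{2sb^k}\le r_ksf^k+\frac{f^kb^k}{2r_k}.
\]
With \eqref{eq:ray}, this yields $q_k/r_k\le2\av{sf^k}+o(1)$. Hence
\begin{equation}\label{eq:first}
\sum_k\frac{q_k}{r_k}\le2\av{s(1-s)}+o(1).
\end{equation}
Under (B3) we have $w_k\le2q_k/r_k$, and \eqref{eq:step3} follows. In the other two cases, by \eqref{eq:first} it suffices to prove
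\begin{equation}\label{eq:second}
\sum_{k\in J}\frac{q_k}{r_k^2}\le27\av{s^2}+o(1).
\end{equation}
Both cases use the following consequence of \eqref{eq:ray}, valid for any fixed $\hat r\ge r_k$:
\begin{equation}\label{eq:trick}
q_k\le\av{3(f^k)^2-2f^kb^k/\hat r}+o(1).
\end{equation}

Under (B1), take $\hat r=\max_{k\in J}r_k$. At a given node, let $J_t=\{k\in J:f^k>t\}$ and $Z(t)=\sum_{k\in J_t}f^k$. Applying \eqref{eq:L3} to each $J_t$ gives
\begin{align*}
\sum_{k\in J}\Big(3(f^k)^2-\frac{2f^kb^k}{\hat r}\Big)
&=\int_0^\infty\sum_{k\in J_t}\Big(3f^k-\frac{2b^k}{\hat r}\Big)dt\\
&\le\int_0^\infty\Big(3Z-\frac{Z^2}{\hat rs}\Big)dt .
\end{align*}
The last integrand is at most $9\hat rs/4$. It is positive only if $0<Z(t)<3\hat rs$, which forces $t<Z(t)<3\hat rs$. The integral is thus at most $27\hat r^2s^2/4$. Since $r_k\ge\hat r/2$ on $J$, \eqref{eq:second} follows from \eqref{eq:trick}.

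Under (B2), $b^k\ge\frac13\ov{SH^kH^J}$ for $k\in J$. Let $\mu^k=\ov{SH^k/H^J}$, with $0/0=0$. Then $\sum_{k\in J}\mu^k\le s$, and Cauchy--Schwarz gives $(f^k)^2\le3\mu^kb^k$. At nodes with $f^k>0$, we deduce
\[
3(f^k)^2-\frac{2f^kb^k}{r_k}
\le\max_{t\ge0}\Big(3t^2-\frac{2t^3}{3r_k\mu^k}\Big)=9r_k^2(\mu^k)^2,
\]
and the resulting bound is trivial where $f^k=0$. Now \eqref{eq:trick} with $\hat r=r_k$ gives $\sum_{k\in J}q_k/r_k^2\le9\av{s^2}+o(1)$. This proves \eqref{eq:second}, and hence \eqref{eq:step3}.

To finish, apply Cauchy--Schwarz in \eqref{eq:step1} within each set of the partition, and use \eqref{eq:step3}:
\[
\rho^{3/2}\le(6\sigma)^{3/2}\sum_J\|\vr_J\|_3^{3/2}+o(1).
\]
This is part (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We analyze a family of graphs and choose its parameters at the end. Take positive $\pi_0,\dots,\pi_m$ with sum one, numbers $a_k\in(1,R_k)$, and $c\in[0,1)$. Define
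\begin{gather*}
g_k=\sqrt{(R_k-a_k)(R_k-c)},\\
\eta_k=g_k\sqrt{\pi_k/\pi_0}\,(1-1/a_k),\qquad \eta=\sum_k\eta_k .
\end{gather*}

\smallskip\noindent\textit{Step 1: the graphs.}
Split the nodes into a shared set $V_0$ and reservoirs $V_1,\dots,V_m$, with $|V_j|/N\to\pi_j$. Let $\mB_k$ be the symmetric matrix with entries $a_k/|V_k|$ on $V_k\times V_k$, entries $c/|V_0|$ on $V_0\times V_0$, entries $g_k/\sqrt{|V_0||V_k|}$ between $V_0$ and $V_k$, and zeros elsewhere. Its spectral radius is that of
\[
\begin{pmatrix}a_k&g_k\\ g_k&c\end{pmatrix},
\]
which equals $R_k$.

Choose a constant $K$ so that all entries of $N\mB_k/K$ are at most one. Sample the edges of graph $k$ independently with these probabilities, and add a fixed path through all nodes to make it connected. Before the path is added, the fourth power of the centered adjacency matrix has expected trace $O(N^3)$. The path and the missing diagonal have bounded operator norm. We may therefore fix realizations with $\|\mA_k-N\mB_k/K\|=o(N)$ for all $k$. Setting $\tau_k=R_k/\lambda(\mA_k)$ gives $\|\mM_k-\mB_k\|\to0$.

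Let $y_k$ and $x_k$ be the averages of $X^k$ over $V_k$ and $V_0$ respectively. Let $n_k$ be the average of $\sum_{l\ne k}X^l$ over $V_k$, and put $\sigma_0=1-\sum_kx_k$. In both models, uniformly over all states as $N\to\infty$,
\begin{align}
\cL n_k&\le-(\min\nolimits_l\delta_l)\,n_k+o(1),\label{eq:n}\\
\cL y_k&\ge\delta_k\big[a_k(1-y_k-n_k)-1\big]y_k+o(1),\label{eq:y}\\
\cL x_k&=\delta_k\big[\sigma_0(g_k\sqrt{\pi_k/\pi_0}\,y_k+cx_k)-x_k\big]+o(1).\label{eq:x}
\end{align}

\smallskip\noindent\textit{Step 2: the reservoirs persist.}
Fix $\theta>0$ with $4\theta<\min_k(1-1/a_k)$. Let $\cK$ be the set of states with
\[
n_k\le2\theta,\qquad y_k\ge1-1/a_k-4\theta\qquad\text{for all }k.
\]
By \eqref{eq:n} and \eqref{eq:y}, there is $c_\theta>0$ such that the following holds on $\cK$ for large $N$: $\cL n_k\le-c_\theta$ whenever $n_k\ge\theta$, and $\cL y_k\ge c_\theta$ whenever $y_k\le1-1/a_k-3\theta$.

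For the ODE, $\cK$ is therefore forward invariant. It is compact and convex, so it contains an equilibrium by the usual application of Brouwer's theorem to the flow. At this equilibrium $X^k\ne0$ and $X^k=S\mM_kX^k$ with $S$ positive. Since each graph is connected, it is a CE.

For the chain, start with every node of $V_k$ carrying Virus $k$. The averages jump by $O(1/N)$, and the total jump rate is $O(N)$. For a small enough constant $\alpha>0$, Taylor expansion shows that each of the functions
\[
e^{\alpha N(n_k-2\theta)},\qquad e^{\alpha N(1-1/a_k-4\theta-y_k)}
\]
has non-positive drift at the states of $\cK$ where it exceeds $e^{-\alpha\theta N}$. At the other states of $\cK$ its drift is $O(N)e^{-\alpha\theta N}$. Each function starts below $e^{-\alpha\theta N}$, and one of them exceeds $1$ when the chain leaves $\cK$. By optional stopping, the probability of leaving $\cK$ by time $T$ is $O((1+NT)e^{-\alpha\theta N})$. This tends to zero uniformly for $T\le e^{\kappa N}$, where $\kappa=\alpha\theta/2$.

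\smallskip\noindent\textit{Step 3: the shared set.}
Consider either the CE or the chain from Step 2. We write $\lesssim$ for an inequality with an additive error that can be made arbitrarily small by taking first $\theta$ small, and then $N$ and $T\le e^{\kappa N}$ large. Time averaging \eqref{eq:x} gives $\eta_k\ov{\sigma_0}\lesssim\ov{x_k}$, so
\begin{equation}\label{eq:bulk1}
\eta\,\ov{\sigma_0}\lesssim1-\ov{\sigma_0}.
\end{equation}

We need a second estimate when $\ell$ is small. Let $\eta_k'=\eta_k-4\theta g_k\sqrt{\pi_k/\pi_0}$, which is positive. On $\cK$, \eqref{eq:x} implies
\[
\frac1{\delta_k}\cL\log(x_k+\theta)\ge\frac{\eta_k'\sigma_0}{x_k+\theta}-(1-c\sigma_0)-o(1).
\]
For fixed $\theta$, both sides are bounded on the whole state space, and so is $\log(x_k+\theta)$. By Cauchy--Schwarz and $\sigma_0\le1$,
\[
\ov{\sigma_0}^{\,2}\le\ov{\sigma_0/(x_k+\theta)}\;(\ov{x_k}+\theta).
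\]
Time averaging thus gives $\eta_k\ov{\sigma_0}^{\,2}\lesssim(1-c\,\ov{\sigma_0})\ov{x_k}$. Summing over $k$,
\begin{equation}\label{eq:bulk2}
\eta\,\ov{\sigma_0}^{\,2}\lesssim(1-c\,\ov{\sigma_0})(1-\ov{\sigma_0}).
\end{equation}

Let $v>0$ be any fixed number satisfying
\begin{equation}\label{eq:v}
v\le\eta\qquad\text{or}\qquad v(v+1-c)\le\eta .
\end{equation}
Then \eqref{eq:bulk1} or \eqref{eq:bulk2}, respectively, gives $\ov{\sigma_0}\lesssim1/(1+v)$. On $\cK$, the healthy fraction of $V_k$ is at most $1/a_k+4\theta$. With $\zeta=\sum_{k\ge1}\pi_k/a_k$, we conclude that
\begin{equation}\label{eq:constr}
1-\rho(T)\lesssim\zeta+\frac{\pi_0}{1+v},\qquad
\frac{\pi_0v}{1+v}\lesssim\rho(T).
\end{equation}

\smallskip\noindent\textit{Step 4: the parameters.}
Choose $c=\max\{0,1-\ell\}$ and
\[
\zeta=\frac1{2(1+\ell)},\quad a_k=1+\frac{2r_k}3,\quad \pi_k=\frac{\zeta a_kr_k^3}{\ell^3}.
\]
Then $\sum_{k\ge1}\pi_k/a_k=\zeta$. Also $\pi_0\ge1/2$, because $a_k\le1+\ell$. Using $R_k-c\ge(1-c)a_k$ and $\pi_0\le1$, we find $\eta_k^2\ge\frac4{27}(1-c)\zeta r_k^6/\ell^3$. Since $\ell/(1+\ell)\ge(1-c)/2$,
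\[
\eta^2\ge\frac4{27}(1-c)\zeta\ell^3\ge\frac{(1-c)^2\ell^2}{27}.
\]
If $\ell\ge1$ then $\eta\ge\ell/6$. If $\ell<1$ then $\eta\ge\ell^2/6\ge8\ell^2/49$. In both cases $v=\ell/7$ satisfies \eqref{eq:v}. The ratio of the two bounds in \eqref{eq:constr} is
\[
\frac{v}{1+(1+v)\zeta/\pi_0}\ge\frac{v}{1+\frac{1+v}{1+\ell}}>\frac{\ell}{14}.
\]
The last inequality is strict, so it absorbs the errors in \eqref{eq:constr} for a suitable fixed $\theta$ and all large $N$ and $T$. This proves (a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The lower bounds are Theorem \ref{thm:low}. Since $\Oeq\le\Oode\le2\ell$ and $\ell\le\|\vr\|_p$ for $p\le3$, the upper bounds need proof only for $\Omc$. Part (a) follows from (B1).

For (b), replace $r_k$ by $\max\{r_k,\ell m^{-1/3}\}$. This enlarges the class of admissible systems and at most doubles $\sum_kr_k^3$. The new values lie in $[\ell m^{-1/3},\ell]$, so they split into $L\le1+\log_2m$ sets satisfying (B1). By \eqref{eq:mc} and Cauchy--Schwarz, $\Omc\le6(2L)^{1/3}\ell\le8L^{1/3}\ell$.

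For (c) with $p<3$, use the sets
\[
J_j=\{k:2^{-j-1}<r_k/\max\nolimits_lr_l\le2^{-j}\},\qquad j\ge0 .
\]
They satisfy (B1), and $\|\vr_{J_j}\|_3^3\le2^{-j(3-p)}\|\vr\|_p^3$. The sum in \eqref{eq:mc} is thus bounded by a convergent geometric series. For $p>3$, the proposed bound contradicts (a) as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
It suffices to show that the infimum of the healthy fraction over equilibria is asymptotic to $3(4mR\Gamma)^{-1/3}$.

In the construction for Theorem \ref{thm:low}, take $c=0$, let every $a_k$ equal the maximizer $a$ defining $\Gamma$, and set
\[
\zeta=(4mR\Gamma)^{-1/3},\qquad \pi_k=a\zeta/m .
\]
For large $m$ we have $\pi_0>0$ and $\eta\ge\sqrt{mR\Gamma\zeta}=1/(2\zeta)$. By \eqref{eq:constr} with $v=\eta$, the infimum is at most $3\zeta$.

Conversely, take any equilibrium, and let $\sigma=\av S$. The matrix $\mP=R\mathbf I-\mM_k$ is positive semidefinite, and $\av{\mP\ones}\le R$ because $\mM_k$ is non-negative. Cauchy--Schwarz for the form defined by $\mP$, applied to $\ones$ and $X^k$, gives
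\[
\av{H^k-RX^k}\le\sqrt{R\,\av{(X^k)^2(R-1/S)}} .
\]
Let $\xi=N^{-1}\sum_{i:S_i>1/R}S_i$. Where $S>1/R$, the definition of $\Gamma$ gives
\[
\sum_k(X^k)^2(R-1/S)\le(1-S)^2(R-1/S)\le\Gamma S .
\]
Elsewhere the left-hand side is non-positive. Summing over $k$, and using $\sum_kH^k=1/S-1$, we obtain
\[
\av{1/S}\le1+R+\sqrt{mR\Gamma\xi}.
\]
At most a fraction $R\sigma$ of the nodes have $S_i>1/R$. Cauchy--Schwarz on the remaining nodes therefore gives
\begin{align*}
1-2R\sigma&\le(\sigma-\xi)\av{1/S}\\
&\le(1+R)\sigma+\sqrt{\tfrac4{27}mR\Gamma\sigma^3},
\end{align*}
where we used $(\sigma-\xi)^2\xi\le4\sigma^3/27$. Along any sequence of equilibria with $\sigma\to0$, this forces $\sigma\ge(3-o(1))(4mR\Gamma)^{-1/3}$, as required.
\end{proof}

\end{document}
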